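# From multi-operator cluster DAGs to contingent cluster DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-operator cluster DAG (MCDAG) of Pralet, Schiex and Verfaillie solves an influence diagram with an induced-width that never exceeds that of potential-based methods. We strengthen this result with an architecture that makes local copies of decision variables. Its width is at most that of the MCDAG, and it is also bounded by a function of the domain size and of a new parameter, the *stage-width*. The stage-width is at most linear in the MCDAG width, and can be constant while the latter grows linearly with the diagram. We also prove a converse: on decision tree networks with boundedly many stages, every graph of polynomially large stage-width encodes hard problems over domains of constant size.

## 1 INTRODUCTION

Exact algorithms for influence diagrams are compared through the size of the tables they build. Strong junction trees [Jensen *et al.*, 1994] are exponential in a constrained induced-width $w_p$. The main theorem of [Pralet *et al.*, 2006] states that the MCDAG architecture achieves a width $w_{mcdag}\le w_p$. Decision circuits [Shachter and Bhattacharjya, 2010] and submodel trees [Lee *et al.*, 2021] have since exploited additive utilities and irrelevant observations in other ways. All these methods tabulate a decision that reacts to an observation over the earlier decisions relevant to it. These earlier decisions therefore form a clique.

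We show that, when domains are bounded, this clique can be replaced by a star. Section 2 explains the obstacle and the way around it. Section 3 defines the *Contingent Cluster DAG* (CCDAG) architecture, and Section 4 gives its Variable Elimination (VE) algorithm. Section 5 discusses earlier work and states the main theorem. Section 6 gives lower bounds and open cases. The proofs are in the appendices.

## 2 MOTIVATIONS

**Notations and definitions** We consider no-forgetting influence diagrams [Howard and Matheson, 1984], with chance variables $C$, decisions $D=\{D_1,\dots,D_q\}$, conditional distributions $P$ and utility functions $U$. The maximal expected utility (MEU) is

$$\sum_{I_0}\max_{D_1}\dots\sum_{I_{q-1}}\max_{D_q}\sum_{I_q}\Big(\prod_{P_i\in P}P_i\Big)\Big(\sum_{U_i\in U}U_i\Big),\tag{1}$$

where $I_0,\dots,I_q$ partition $C$ by time of observation. "Before" and "after" refer to the left-to-right order in (1). Paths and parents of variables refer to the DAG without the arcs entering decisions. We write $sc(\phi)$ for the scope of an expression $\phi$, $d\ge2$ for a bound on the domain sizes, and $n=|C|+|D|+|U|$. Upper bounds count arithmetic operations and comparisons.

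### 2.1 THE MCDAG APPROACH

The *macrostructure* of [Pralet *et al.*, 2006] starts from a sum of $|U|$ products, one per utility function. It processes the variables of (1) from right to left.

- For a chance variable $y$, the factors of each product that mention $y$ are gathered under $\sum_y$, and directly nested sums are merged. Whenever a summed variable is mentioned only by its own distribution, both are removed.
- For a decision $x$, the products that mention $x$ are gathered under $\max_x$, and their common $x$-free factors stay outside. Directly nested max nodes are merged. A decision that no product mentions is dropped.

These steps preserve the value, depend only on the graph, and take polynomial time (Propositions 4–6 of that paper). Each product has exactly one factor containing utilities, its *utility factor*. The other factors are nonnegative.

Each sum node and each max node is then decomposed by an optimal junction tree, and $w_{mcdag}+1$ is the largest cluster size. In particular, the scope of such a node has at most $w_{mcdag}+1$ variables. We allow the refinement in footnote 3 of that paper, where the hyperedges of a max node are only the scopes of its utility factors.

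### 2.2 A LIMIT ON WIDTHS THAT IGNORE THE DOMAINS

Let $E_m$ be the diagram

$$\max_{x_1,\dots,x_m}\ \sum_y P_y\ \max_z\ \sum_{i=1}^m U_i(x_i,y,z).$$

The node $\max_z$ involves every variable, so $w_{mcdag}=m+1$. Under the Strong Exponential Time Hypothesis (SETH), no exponent that depends on the graph alone can be much smaller.

**Proposition 1.** *Under SETH, for all fixed $m\ge2$ and $\varepsilon>0$, no algorithm solves $E_m$ in time $O(d^{m-\varepsilon})$.*

### 2.3 DUPLICATING DECISIONS

MCDAGs duplicate summed variables. A maximized variable can be duplicated too, since for $W\ge0$,

$$\sum_y W(y)\max_z\Phi(y,z)=\max_{(z[y])_{y\in dom(y)}}\ \sum_y W(y)\,\Phi(y,z[y]).\tag{2}$$

The value of $E_m$ is therefore

$$\max_{z[\cdot]}\ \sum_{i=1}^m\ \max_{x_i}\ \sum_y P_y\,U_i(x_i,y,z[y]).$$

No cluster now has more than $d+2$ variables, whatever $m$ is.

**Why not expand every scenario?** Applying (2) everywhere creates exponentially many copies. Consider $T$ periods. In period $j$, one observes $y_j$, whose parents are $y_{j-1}$ and $z_{j-1}$, and then chooses $z_j,x_{j,1},\dots,x_{j,m}$. The utilities have scopes $\{x_{j-1,i},y_j,z_j\}$ and $\{z_j,x_{j,i}\}$. The MCDAG builds tables with more than $d^m$ entries, and the scenario tree has $d^T$ leaves. Our architecture keeps the copies local. For fixed $d$, it solves this example with $O(mT)$ clusters of constant size.

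## 3 THE CCDAG ARCHITECTURE

### 3.1 FROM THE MACROSTRUCTURE TO A TREE OF STAGES

A product located at the root or directly under a max node has the form $\rho\cdot\sum_S\pi\cdot g$. Here $\rho$ and $\pi$ are products of utility-free factors, $S$ may be empty, and $g$ is a utility function or a max node.

**Definition 1.** *The* stages *are the root $r$ and the max nodes. Stage $s$ has value $M_s$ and maximizes a set $X_s$ of decisions. It is the* home *$o(x)$ of each $x\in X_s$. Consider a product $\rho\sum_S\pi g$ directly under a stage $t$.*

- *If $g$ is a utility function, the product is a* term *of $t$. The terms of $t$ form the collection $F_t$.*
- *If $g=M_s$, then $t$ is the parent $p(s)$ of $s$. We set $Y_s=S\cap sc(M_s)$ and $W_s=\rho\sum_{S-Y_s}\pi$.*

With $X_r=Y_r=\emptyset$ and $W_r=1$, the MEU is $M_r$, where

$$M_s=\max_{X_s}\Big(\sum_{f\in F_s}f+\sum_{p(c)=s}V_c\Big),\qquad V_s=\sum_{Y_s}W_sM_s.\tag{3}$$

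We write $t\preceq s$ when $t$ is $s$ or an ancestor of $s$, and we set

$$C_s=sc(M_s)\cap C,\quad Z_s=sc(W_s)\cap D,\quad B_s=C_s\cup sc(W_s),\quad \bar Y_s=\bigcup_{t\preceq s}Y_t.$$

Note that $Y_s\subseteq C_s\subseteq\bar Y_s$, and that the sets $Y_t$ along a branch are disjoint.

A *scenario* of $s$ is an assignment of $\bar Y_s$. A *plan* $\sigma$ gives a value $x[\omega]$ to each decision $x$ in each scenario $\omega$ of its home. Its value is

$$J(\sigma)=\sum_s\ \sum_{\omega\in dom(\bar Y_s)}\Big(\prod_{t\preceq s}W_t(\omega,\sigma)\Big)\sum_{f\in F_s}f(\omega,\sigma).\tag{4}$$

**Proposition 2.** *Every plan $\sigma$ defines decision rules of expected utility $J(\sigma)$, and $\max_\sigma J(\sigma)$ is the MEU.*

### 3.2 REWRITING RULES

Plans are too large to be stored, so we work with parts of them.

**Definition 2.** *Let $\omega$ be a scenario of a stage $s$ comparable with $o(x)$. The* view *of $x$ from $\omega$ is the family of copies $x[\omega']$ with $\omega'$ compatible with $\omega$. From now on, a term of $s$ is any table over variables of $C_s$ and views of decisions.*

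A view contains one copy of $x$ for each assignment of $\bar Y_{o(x)}-\bar Y_s$. In particular, it is a single variable when $o(x)\preceq s$. Equation (4) keeps its meaning for these more general terms. One rule lifts a term to the parent stage, and the other eliminates a decision.

$\boxed{L}$ [ Prec.: $s\ne r$ ]

$$f\in F_s\ \leadsto\ \sum_{Y_s}W_sf\ \in F_{p(s)}$$

$\boxed{E}$ [ Prec.: the terms $f_1,\dots,f_j$ that mention $x$ all belong to one stage $t\preceq o(x)$, and no remaining stage $s$ has $x\in Z_s$ ]

$$f_1,\dots,f_j\in F_t\ \leadsto\ \max_{\text{view of }x}(f_1+\dots+f_j)\ \in F_t$$

In rule $L$, each assignment of $Y_s$ selects the copies at which $f$ is read, as in (2).

**Proposition 3.** *Rule $L$ leaves $J$ unchanged. Rule $E$ replaces $J$ by its maximum over all copies of $x$.*

### 3.3 THE STAGE-WIDTH

**Definition 3.** *The* stage graph *$G^\star$ has the stages and their decisions as vertices. Two decisions are adjacent if they occur in a common initial term. A stage $s\neq r$ is adjacent to $p(s)$ and to the decisions of $X_s\cup sc(V_s)$. A decision weighs $1$, and a stage $s$ weighs $1+|B_s|$.*

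*The* stage-width *$\kappa$ is the least $k$ such that:*

- *$G^\star$ has a tree decomposition whose bags weigh at most $k$;*
- *VE can tabulate each initial term and each $W_s$ with clusters of at most $k$ variables.*

The decisions on which $M_s$ depends are joined to the single vertex $s$, and need not be joined to each other. No ordering constraint is placed on the tree decomposition.

**Example** The diagram $E_m$ has two stages $s_1,s_2$ besides the root, of weights 1 and 2. The bags $\{s_1,s_2,z,x_i\}$ and $\{r,s_1\}$ give $\kappa\le5$. The $T$-period example has one stage per period, of weight at most 4. Bags of the form $\{s_j,s_{j+1},z_j,z_{j+1},x_{j,i}\}$ give $\kappa\le11$.

## 4 VE ALGORITHM ON CCDAGs

An order on the vertices of $G^\star$ is *admissible* if every stage $s$ follows its children and the decisions of $X_s$, and precedes the decisions of $Z_s$. A decision may thus be eliminated while later stages that depend on it are still present.

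The algorithm tabulates the initial terms and the $W_s$, and then follows an admissible order.

- For a decision $x$, let $t(x)$ be the highest stage among $o(x)$ and the stages of the terms that mention $x$. Lift these terms to $t(x)$, one level at a time, and apply $E$.
- For a stage $s\ne r$, add up its terms, lift the sum, and delete $s$.
- For the root, return the sum of its terms.

Each operation is a cluster with operators $(+,\times)$ or $(\max,+)$. These clusters form a CCDAG. Its width is its largest cluster size minus one, where *each copy counts as a variable*. A cluster of width $w$ therefore has at most $d^{w+1}$ entries, as usual.

If the children of every stage are eliminated before its decisions, no copy is made and we recover the MCDAG scheme. We accordingly count the MCDAG itself as a CCDAG, and let $w_{ccdag}$ be the least width of a CCDAG.

**Proposition 4.** *For every admissible order, the algorithm returns the MEU. From the maximizers recorded by rule $E$, any value $x[\omega]$ of an optimal plan is obtained with at most $|D|$ table look-ups.*

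The main difficulty is to stop copies from accumulating over a long horizon. The next result shows that this can always be done.

**Proposition 5.** *From any tree decomposition of $G^\star$ whose bags weigh at most $k$, one can compute in polynomial time an admissible order that creates $O(kn)$ clusters after tabulation, each with at most $2k\,d^{2k}$ variables.*

## 5 COMPARISON WITH EXISTING ARCHITECTURES

- Strong junction trees, MCDAGs, decision circuits, submodel trees and the variable orderings of [Abo Khamis *et al.*, 2016] give bounds in which the exponent of $d$ depends only on the graph. Under SETH, Proposition 1 forces every such exponent to be at least $m$ on $E_m$.
- Identity (2) is classical. It underlies scenario-based stochastic constraint programming [Tarim *et al.*, 2006], and Mauá *et al.* [2012] use such copies to make decisions parentless. What is new here is a local use of the identity, with a number of copies per cluster that does not depend on the horizon.
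- For quantified Boolean formulas, prefix pathwidth [Eiben *et al.*, 2020] and bilateral treewidth [Ganian and Gründel, 2026] also use local strategies to depart from the quantifier order. They do not handle expectations or real-valued utilities. Replacing a clique by a star is the idea behind incidence graphs [Samer and Szeider, 2010]. We apply it to the scopes of intermediate value functions.

**Theorem 1.** *Every no-forgetting influence diagram satisfies*

$$w_{ccdag}\le\min\big(w_{mcdag},\ 2\kappa\,d^{2\kappa}\big)\qquad\text{and}\qquad\kappa\le8\,w_{mcdag}+10.$$

*The MEU and optimal decision rules can be computed in time $\mathrm{poly}(n)\cdot d^{\,2\kappa d^{2\kappa}}$, including the search for a decomposition. Moreover, for every $m$, the binary diagram $E_m$ has $\kappa\le5$ and $w_{ccdag}\le3$, whereas $w_{mcdag}=m+1$.*

The inequality $w_{ccdag}\le w_{mcdag}$ holds by construction, and the improvement lies in the statements on $\kappa$. For every fixed domain size, the classes of bounded stage-width are tractable, and they strictly extend the classes of bounded MCDAG width.

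## 6 LIMITS AND POSSIBLE EXTENSIONS

For binary variables, Theorem 1 gives time $2^{2^{O(\kappa)}}\mathrm{poly}(n)$. The double exponential is necessary under the Exponential Time Hypothesis (ETH).

**Proposition 6.** *Under ETH, binary influence diagrams cannot be solved in time $2^{o(2^\kappa)}$ times a polynomial in the input size.*

The diagrams $E_m$ show that a large $w_{mcdag}$ does not imply hardness over bounded domains. A large stage-width does, on a broad class. A *decision tree network* [Howard and Matheson, 1984] is a diagram in which the chance parents of each variable of $I_k$ lie in $I_0\cup\dots\cup I_k$. Factored Markov decision processes and diagrams without observations are examples.

Let $a$ be the largest arity in $P\cup U$, and let $h$ be the largest number of stages on a branch. Then $h-1$ is at most the number of maximal runs of consecutive decisions in (1).

**Theorem 2.** *There are a constant $c_0$ and a randomized algorithm with the following property. Its input is a 3-CNF formula of size $m\ge2$ and the graph of a decision tree network with $n\ge2$ and*

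$$\kappa\ge(m\,h\log_2n)^{c_0}.$$

*In time polynomial in $n$ and $2^a$, and with high probability, it produces at most three sets of rational tables for this graph, with $d\le18$, such that the satisfiability of the formula can be decided in polynomial time from their MEUs.*

Consider *any* sequence of such graphs of bounded arity whose $j$-th member is constructible in time $\mathrm{poly}(j)$, with $\kappa\ge j$ and $h=j^{o(1)}$. Taking $j=m^{O(1)}$ shows that no polynomial algorithm solves these graphs for $d\le18$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Results of this kind are known for treewidth in inference [Chandrasekaran *et al.*, 2008] and in optimization [Faenza *et al.*, 2022], and we borrow their use of grid minors.

**Long horizons** The factor $h$ cannot be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Choose $x_1,\dots,x_m$ first, then run an $m$-period Markov decision process with states $y_j$, actions $z_j$ and terminal utilities $U_i(x_i,y_m,z_m)$. The stage graph contains $K_{m,m}$, so $\kappa>m$. However, the value of the process is a convex function of the vector $\sum_iU_i(x_i,\cdot,\cdot)\in\mathbb R^{d^2}$. It is therefore maximized at a vertex of a Minkowski sum of $m$ polytopes, and for fixed $d$ these vertices can be listed in polynomial time [Gritzmann and Sturmfels, 1993].

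## 7 CONCLUSION

Local copies of decisions extend the guarantee of the MCDAG architecture from bounded induced-width to bounded stage-width, for all no-forgetting diagrams with bounded domains. The doubly exponential cost in this parameter is necessary under ETH. Theorem 2 shows that the parameter itself accounts for hardness, up to a polynomial in $h$ and $\log n$, on decision tree networks. We leave open a converse for long horizons, and for diagrams in which an observed variable has a hidden parent.

## APPENDIX A: PROOFS FOR SECTIONS 2 TO 5

**Proof of Proposition 1.** We group variables as in [Pătraşcu and Williams, 2010]. Split the $N$ variables of a $k$-CNF formula into $m$ groups of size at most $\lceil N/m\rceil$. Let $x_i$ range over the assignments of group $i$, let $y$ be a uniform clause, and let $z\in\{1,\dots,m\}$. Set $U_i=1$ if $z=i$ and $x_i$ satisfies $y$, and $U_i=0$ otherwise.

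The MEU is 1 exactly when the formula is satisfiable. For large $N$ we have $d=2^{\lceil N/m\rceil}$, and the tables are built in time $d\cdot\mathrm{poly}(N)$. We may assume $\varepsilon<1$. The supposed algorithm would then solve $k$-SAT in time $O(2^{(1-\varepsilon/m)N})$ for every $k$, contradicting SETH. ∎

**Lemma 1.** *The variables of $sc(M_s)$ come before every decision maximized inside $M_s$. Every product $\rho\sum_S\pi g$ directly under $s$ satisfies $sc(\rho)\subseteq sc(M_s)$.*

*Proof.* A processed variable is no longer free in any product of the root. This gives the first claim.

A utility-free factor is a distribution or a simplified sum of a product of distributions. Suppose that such a factor of $\rho$ mentions a decision $x$. Among the descendants of $x$ whose distribution occurs in the factor, let $y$ be topologically last. No other distribution of the factor mentions $y$, so $y$ would have been removed if it were summed there. Hence $y\in sc(M_s)$. Since $y$ comes after $x$, the first claim gives $x\notin X_s$. Thus $sc(\rho)$ avoids $X_s$. ∎

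**Proof of Proposition 2.** Apply (2) to (3) from the leaves upward. This is valid because $W_s$ is nonnegative and mentions no decision maximized inside $M_s$, and because different children maximize disjoint sets of decisions. We obtain $M_r=\max_\sigma J(\sigma)$.

By Lemma 1, the variables of $\bar Y_{o(x)}$ are observed before $x$, so a plan defines decision rules. Their expected utility is (1) with each $\max_x$ replaced by the substitution $x:=x[\omega]$. Replay the steps of Section 2.1 on this expression. Substitution is linear and commutes with $x$-free factors, so the decision steps remain valid.

The substitution makes the node of $x$ depend on the variables of $Y_t$ for $t\preceq o(x)$. When such a variable is processed, that node lies inside $M_t$, which already mentions the variable. The chance steps therefore remain valid too. The result is (3) with substitutions in place of maximizations, and it expands to (4). ∎

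**Proof of Proposition 3.** For $L$, split a scenario of $s$ into a scenario of $p(s)$ and an assignment of $Y_s$, and sum over the latter in (4). The result is a term of $p(s)$. Indeed, its chance variables lie in $sc(V_s)\cap C\subseteq C_{p(s)}$, and a view from a scenario of $s$ is part of the view from its restriction to $p(s)$.

For $E$, the coefficients in (4) are nonnegative and do not depend on $x$. As $t\preceq o(x)$, the views of $x$ from the scenarios of $t$ partition its copies. They can be maximized independently. ∎

**Proof of Proposition 4.** By admissibility, the remaining stages are closed under taking ancestors and include the homes of the remaining decisions. The terms that mention $x$ lie at stages comparable with $o(x)$, so $t(x)$ is at or above all of them. Every stage with $x\in Z_s$ is deleted before $x$ is treated. The preconditions therefore hold. A stage is deleted only when no term is left at or below it. Propositions 2 and 3 now give the MEU, and reading the maximizers in reverse order defines an optimal plan.

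The maximizer for $x$ depends on a scenario of $t(x)$ and on views of decisions $x'$ eliminated later. Terms only move upward, so $t(x')\preceq t(x)$. To obtain $x[\omega]$, it suffices to visit the decisions $x'$ with $t(x')\preceq t(x)$ in reverse order, and to look up one view for each, at the restriction of $\omega$. ∎

**Proof of Proposition 5.** Write $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods in $G^\star$. Let $T_s$ consist of $s$, its descendants, and all their decisions. Definition 3 gives:

(∗) $T_s$ is connected, and every vertex of $N(T_s)$ is $p(s)$ or a decision of $sc(V_s)$. In particular, $N(T_s)\subseteq N(s)$. If $s$ and $s'$ are incomparable, then $T_{s'}\cap N[T_s]=\emptyset$.

*Step 1: a minimal decomposition.* The given decomposition defines a chordal supergraph of $G^\star$. Remove fill edges until it is an inclusion-minimal chordal supergraph, which takes polynomial time [Blair *et al.*, 2001]. Take a clique tree, rooted at a bag containing $r$. Its bags weigh at most $k$. Let $top(v)$ denote the highest bag containing $v$.

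Let $\beta,\beta'$ be adjacent bags and $K=\beta\cap\beta'$. Pick a vertex of $\beta-K$ and let $A$ be its component in $G^\star-K$. Then

$$\beta\subseteq N[A].\tag{5}$$

To see this, keep only the edges of the chordal graph that lie inside $K$, or inside $N[A']$ for a component $A'$ of $G^\star-K$. The result contains $G^\star$. It is chordal, because it is obtained by gluing chordal graphs along cliques. By minimality no edge was lost, which proves (5).

*Step 2: each bag misses at most one stage.* Say that $s$ is *missing* from $\beta$ if $\beta$ meets $T_s$ and $top(s)$ is a strict descendant of $\beta$. In that case, let $\beta'$ be the child of $\beta$ leading to $top(s)$, and take $A$ as in (5).

No vertex of $A$ occurs in the subtree of $\beta'$, whereas every neighbor of $s$ does. By (∗), the connected set $A$ avoids $N(T_s)$. It is therefore contained in $T_s$ or disjoint from $N[T_s]$. The second case is excluded because $\beta\subseteq N[A]$ meets $T_s$. Hence $\beta\subseteq N[T_s]$.

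The path of stages from $s$ to $r$ must meet $\beta$, and $s\notin\beta$. The only strict ancestor of $s$ in $N[T_s]$ is $p(s)$, so $p(s)\in\beta$.

Suppose that another stage $s'$ is missing from $\beta$. Then $T_{s'}$ meets $N[T_s]$, so $s$ and $s'$ are comparable, say $s'\prec s$. But $p(s')\in\beta$ and $p(s')\notin N[T_s]$, a contradiction.

*Step 3: the order.* Add to each bag its missing stage, if any. Bags now weigh at most $2k$. The bags that met $T_s$ form a subtree, and we have extended the occurrences of $s$ along a path to the top of that subtree. We thus still have a tree decomposition, and $top(s)$ is now at or above $top(v)$ for every $v\in T_s$.

Next, add $Z_s$ to each bag containing $s$, charging these vertices to the weight of $s$. Each $z\in Z_s$ is adjacent to $s$, so we still have a tree decomposition. Now $top(z)$ is at or above $top(s)$. It stays at or below $top(o(z))$, because $s\in T_{o(z)}$.

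Order the vertices by decreasing depth of their top bags. Break ties by a fixed admissible order, such as deepest stage first, each stage preceded by its decisions. The resulting order is admissible. Moreover, $top(v)$ contains every later vertex that shares a bag with $v$.

*Step 4: the clusters.* The *support* of a term of $s$ consists of $s$, the decisions that the term mentions, and the stages on the path from $s$ to $o(x)$ for each such decision $x$ with $s\prec o(x)$. Supports contain only remaining vertices. We show by induction that each support lies in a bag. Initially, supports are cliques of $G^\star$.

When a stage $s\ne r$ is treated, $top(s)$ contains the supports of its terms, $p(s)$ and $Z_s$. It therefore contains the new support.

When a decision $x$ is treated, $top(x)$ contains the supports of the terms that mention $x$, and the remaining neighbors of $x$. Consider a stage $c$ visited by the lifts.

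- If $c\prec o(x)$, then $c$ is in the support of a term of $t(x)$ that mentions $x$.
- If $c=o(x)$, then $c$ is adjacent to $x$.
- If $o(x)\prec c$, the lifted term was built from expressions inside $V_c$. So $x\in sc(V_c)$, and $c$ is adjacent to $x$.

Thus $top(x)$ contains all these stages and their sets $Z_c$. It therefore contains every support created, including the intermediate ones.

Each cluster hence involves only decisions of one bag, and chance variables of $B_c$ for one stage $c$ of that bag. These are at most $2k$ variables before duplication. The copies of a decision are indexed by sets $Y_s\subseteq B_s$ of stages in the bag, so there are at most $d^{2k}$ of them. Finally, $O(n)$ terms are initial or result from treating a vertex, and each is lifted at most $2k$ times before being merged. ∎

**Proof of Theorem 1.** The bound on $w_{ccdag}$ follows from its definition and Proposition 5. The claims on $E_m$ were shown in Sections 2.2, 2.3 and 3.3, with the order that eliminates the $x_i$ first.

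To find the decomposition of $G^\star$, replace each stage by a clique of twins whose size is its weight. Compute an optimal tree decomposition, and keep a stage in the bags that contain all its twins. The orders for tabulation are also treewidth problems, with the retained variables made into a clique. All these problems are solved in time $2^{O(\kappa^3)}\mathrm{poly}(n)$ [Bodlaender, 1996]. Propositions 4 and 5 then give the running time.

It remains to bound $\kappa$. Let $k=w_{mcdag}+1$. Each $M_s$ and each utility factor has at most $k$ variables. By Lemma 1, each term and each $V_s$ has at most $2k$. Since $B_s\subseteq sc(M_s)\cup sc(V_s)$, we get $|B_s|\le3k$. Tabulate with the elimination orders of the MCDAG, skipping $Y_s$ when computing $W_s$. Skipping adds at most $k$ variables to a cluster, and the final multiplication by $\rho$ involves at most $3k$.

For each stage $s$, restrict the junction tree of its max node to decisions, and add $s$ and $sc(M_s)\cap D$ to all bags. For the root, use the single bag $\{r\}$. By Lemma 1, the decisions of each product directly under $s$ lie together in a bag. For each child $c$, connect such a bag to the tree of $c$ through a new bag $\{s,c\}\cup(sc(V_c)\cap D)$.

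This is a tree decomposition of $G^\star$ with at most $2k$ decisions and two stages per bag. Hence $\kappa\le2k+2(3k+1)=8w_{mcdag}+10$. ∎

## APPENDIX B: PROOFS FOR SECTION 6

**Proof of Proposition 6.** We address clauses in binary, as in [Lampis and Mitsou, 2017]. By repeating clauses, assume that a 3-CNF formula has $2^\ell$ clauses. Use the diagram $E_m$ with one $x_i$ per Boolean variable. Replace $y$ by $\ell$ fair bits that name a clause, and $z$ by two bits that name a position in it. Let $U_i=1$ if that position holds a literal on variable $i$ satisfied by $x_i$, and $U_i=0$ otherwise.

The MEU is 1 exactly when the formula is satisfiable, and the bags of Section 3.3 give $\kappa\le\ell+5$. The supposed algorithm would solve 3-SAT in time subexponential in the number of clauses, contradicting ETH [Impagliazzo *et al.*, 2001]. ∎

### B.1 TOOLS FOR THEOREM 2

We use two published results.

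- **Grid minors** [Chekuri and Chuzhoy, 2016]. For some $\delta>0$, a randomized polynomial-time algorithm finds, with high probability, a grid minor of side $\Omega(t^\delta)$ in any graph of treewidth $t$.
- **Confluent flows** [Chen *et al.*, 2007]. Suppose that nonnegative demands on the nodes of a digraph can be routed to its $j$ sinks with at most $\ell$ units through any node. Then one can choose in polynomial time a single outgoing arc at each other node, so that all demands reach sinks and each sink receives at most $\ell(1+\ln j)$ units.

Order each $I_k$ topologically, and build the macrostructure along this order. Let $\Delta(v)$ be the set of decisions with a directed path to $v$, where $\Delta(x)=\{x\}$ for a decision. Let $H$ be the graph on the decisions that are not dropped, formed by making $\Delta(u)$ a clique for each utility node $u$.

For $s\ne r$, let $\mathcal D_s$ be the decisions maximized inside $M_s$, and $\mathcal U_s$ the utilities inside it. The earliest member $x_s$ of $\mathcal D_s$ belongs to $X_s$.

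**Lemma 2.** *In a decision tree network:*

1. *Every product $\rho\sum_S\pi g$ has $\rho=1$, and $\pi$ is the product of the distributions of $S$. Each variable of $S$ has a directed path within $S$ to $S\cap sc(g)$.*
2. *$\mathcal D_s$ is connected in $H$, and $u\in\mathcal U_s$ if and only if $\Delta(u)$ meets $\mathcal D_s$.*
3. *Each variable of $C_s$ has a directed path to $\mathcal U_s$ whose inner nodes come after $x_s$. Each decision of $sc(V_s)$ is an ancestor of a member of $\mathcal U_s$.*
4. *The homes of $\Delta(u)$ lie on one branch. If $x,x'\in\Delta(u)$ have the same home, the inner nodes of every path from $x$ to $u$ come after $x'$.*

*Proof.* We maintain the following invariant. Each product of the root consists of the distributions of the unprocessed chance variables and a utility factor. The scope of this factor is the set of unprocessed variables that reach one of its utilities by a path with only processed inner nodes.

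When a chance variable $y$ is processed, its children have already been processed. If $y$ is in the scope of the utility factor, this factor absorbs its distribution, and $y$ is replaced by its parents. Otherwise the distribution is removed. A decision $x$ gathers exactly the utility factors that contain some $u$ with $x\in\Delta(u)$. This proves the invariant, and by induction items 1 to 3 and the first half of item 4.

Suppose that an inner node of a path from $x$ to $u$ comes before $x'$, and let $y$ be the last such node. Then $y$ is in the scope of the max node created for $x'$. Since $y$ is processed before $x$, this node is placed under a sum before $x$ is reached. Hence $o(x)\ne o(x')$. ∎

In the constructions below, unspecified variables are constant and unspecified utilities are zero.

**Labels** Take a graph with a $\mu\times\mu$ grid minor, and a graph $Q$ on $\{1,\dots,\mu\}$. Give each vertex of the first graph a label in $\{1,2,3\}^2$. Require labels to be constant on each branch set, first coordinates to agree along rows, and second coordinates to agree along columns. Require the two coordinates to be equal in cell $(i,i)$, and different in cell $(i,j)$ when $ij$ is an edge of $Q$. These constraints involve only vertices and edges. They are satisfiable exactly when $Q$ is 3-colorable.

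**Tokens** Let $v_1,\dots,v_\ell$ have directed paths to utility nodes, with no $v_i$ as an inner node. Let $\gamma_i:dom(v_i)\to\mathbb Q$. By keeping one outgoing arc per node, turn the paths into a forest with leaves $v_i$, directed toward the utilities.

Each inner node holds a token $\pm1$. It picks one of its parents in the forest uniformly. If that parent is an inner node, it copies its token. If it is $v_i$, it draws a token of mean $\lambda\gamma_i(v_i)/\eta_i$. Here $\eta_i$ is the probability that all picks on the path of $v_i$ select that path, and $\lambda>0$ is chosen so that $|\lambda\gamma_i/\eta_i|\le1$ for all $i$.

Let $\tau_u$ be the sum of the tokens of the forest parents of $u$, where a parent $v_i$ counts as $\lambda\gamma_i(v_i)$. For fixed values of the $v_i$,

$$\mathbb E\sum_u\tau_u=\lambda\sum_i\gamma_i(v_i),\qquad\sum_u|\tau_u|\le\ell.$$

All numbers involved have polynomial bit length.

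**Lemma 3.** *Let $s\ne r$. Fix tables that ignore decisions for the chance variables before $x_s$, and functions $\gamma_y$ for $y\in C_s$. The other tables can be chosen, over domains of size at most 8, so that the MEU is*

$$\lambda\,\mathbb E\max\Big(0,\sum_{y\in C_s}\gamma_y(y)\Big)$$

*for a known $\lambda>0$.*

*Proof.* Send tokens along the paths of Lemma 2(3). Make the decisions of $\mathcal D_s$ binary. Each chance variable after $x_s$ also records the set of values taken by its ancestors in $\mathcal D_s$, which it computes from its parents. Each $u\in\mathcal U_s$ sees such a set, and this set is nonempty. It pays $\tau_u$ for $\{1\}$, zero for $\{0\}$, and $-2|C_s|-1$ for $\{0,1\}$.

Tokens do not depend on decisions. By Lemma 2(2), any disagreement within $\mathcal D_s$ incurs a penalty, and is worse than either unanimous choice. It is thus optimal for all of $\mathcal D_s$ to repeat $x_s$. When $x_s$ is chosen, $C_s$ has been observed and no token has been drawn. Its two values yield $0$ and $\lambda\sum_y\gamma_y(y)$ in expectation. ∎

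### B.2 PROOF OF THEOREM 2

Reduce the formula to a Partition instance $\alpha_1,\dots,\alpha_\mu$ and to a 3-coloring instance $Q$ on $\mu$ vertices, with $\mu=m^{O(1)}$. Partition asks whether $\sum_i\pm\alpha_i=0$ for some choice of signs. Its use for graphical models follows [de Campos, 2011]. We give a reduction in four cases, then show that one of them applies.

*Case 1: some $|C_s|\ge\mu$.* Make $\mu$ variables $y_i\in C_s$ independent uniform signs, and set $\xi=\sum_i\alpha_iy_i$. Three uses of Lemma 3 give $e_\theta=\mathbb E\max(0,\xi+\theta)$ for $\theta=-1,0,1$. Since $\xi$ is an integer, $e_1-2e_0+e_{-1}=\Pr(\xi=0)$, which decides Partition.

*Case 2: some $\Delta(u)$ contains $\mu$ decisions $x_i$ with the same home.* Make them signs. Send two independent systems of tokens to $u$, with $\gamma_i=\alpha_ix_i$, and let $u$ pay $-\tau_u\tau'_u$. By Lemma 2(4), no token is observed before any $x_i$. The MEU is $-\lambda^2\min_x(\sum_i\alpha_ix_i)^2$, which decides Partition.

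*Case 3: some sum node contains a large grid.* For a product $\sum_S\pi g$, let $G_S$ be the graph on $S$ joining variables that share a distribution of $\pi$, or share $g$ if $g$ is a utility function. Suppose that we find a $\mu\times\mu$ grid minor in $G_S$.

Each variable of $S$ draws a uniform label and holds a flag. The flag is true when the flags of its parents in $S$ are true and the label constraints within its family hold. By Lemma 2(1), every violation within a family reaches $S\cap sc(g)$.

If $g$ is a utility function, it pays 1 when all flags and constraints in its scope hold, and 0 otherwise. If $g=M_s$, then $S$ comes before $x_s$. We apply Lemma 3, with $\sum_y\gamma_y$ equal to 1 minus the number of false flags in $Y_s$. In both cases $d\le18$, and the MEU is positive exactly when $Q$ is 3-colorable.

*Case 4: Case 2 fails and $H$ has large treewidth.* By Lemma 2(4), $|\Delta(u)|\le b:=h\mu$ for all $u$. Different edges of $H$ may rely on the same chance variable, which can carry only a bounded amount of information. We therefore first assign each chance variable that we use to a single decision.

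Call a variable *active* if it lies on a directed path from a decision to a utility. Active variables satisfy $1\le|\Delta(v)|\le b$. If an active chance variable has a parent with the same set $\Delta$, attach it to one such parent. This partitions the active variables into rooted trees, which we call *groups*.

A *route* is a sequence of groups, each containing a parent of the root of the next. The sets $\Delta$ grow strictly along a route, so a route has at most $b$ groups. By induction on $|\Delta(v)|$, each $x\in\Delta(v)$ has a route from its group to that of $v$.

Find a grid minor in $H$, and prune its model to a subgraph $H'$ of maximum degree at most 4 and treewidth $\Omega(tw(H)^\delta)$. For each edge $xx'$ of $H'$, choose $u$ with $x,x'\in\Delta(u)$, and choose routes from $x$ and from $x'$ to variables of $sc(u)$. At most $4b$ chosen routes visit any group.

Give each visited group one unit of demand per visiting route, and send this unit backward along that route to its decision. At most $4b^2$ units pass through any group. The confluent flow theorem selects one predecessor for each visited group other than those of decisions, so that each decision receives at most

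$$\Lambda=4b^2(1+\ln n)$$

units. Let $R_x$ be the union of the groups that drain to $x$. These regions are disjoint, and each is met by at most $\Lambda$ routes. Every chance variable of $R_x$ has a parent in $R_x$.

Define a graph $H''$ by joining $x$ and $x'$ when the scope of a utility, or the family of an active chance variable, meets both $R_x$ and $R_{x'}$. For each edge $xx'$ of $H'$, the regions met by its two routes form a connected set of $H''$ that contains $x$ and $x'$. In a tree decomposition of $H''$, replace each $z$ by the endpoints of the edges whose routes meet $R_z$. This gives a tree decomposition of $H'$, so

$$tw(H')+1\le2\Lambda\,(tw(H'')+1).$$

If $tw(H)$ exceeds a suitable polynomial in $\mu$, $h$ and $\log n$, we can therefore find a $\mu\times\mu$ grid minor in $H''$.

Let each decision of $H''$ choose a label, which is copied throughout its region. Check each edge constraint in a scope that witnesses the edge, and each vertex constraint together with an incident edge. Active chance variables pass violations on through a flag, and a utility pays $-1$ when it sees a violation or a false flag. All tables are deterministic and $d\le18$. The MEU is 0 exactly when $Q$ is 3-colorable.

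*One of the cases applies.* Suppose that Cases 1 and 2 fail, and that $tw(H)$ and all $tw(G_S)$ are below the thresholds needed for Cases 3 and 4. These thresholds are polynomial in $\mu$, $h$ and $\log n$.

Each decision of $Z_s$ is an ancestor of a variable of $Y_s$, which is itself an ancestor of a utility. Hence $|Z_s|\le\mu b$. The chance variables of $B_s$ lie in $C_s\cup C_{p(s)}$, so $|B_s|\le2\mu+\mu b$. An initial term has at most $\mu+b$ variables. Tabulation therefore needs clusters of at most $tw(G_S)+1+2\mu+\mu b$ variables.

Take an optimal tree decomposition of $H$. Add to each bag the root $r$, the homes of its decisions, and their ancestors. The bags containing $s\ne r$ are those that meet $\mathcal D_s$, and they form a subtree by Lemma 2(2). By Lemma 2(2) and 2(3), each decision of $sc(V_s)$ has a neighbor in $\mathcal D_s$. The decisions of an initial term form a clique of $H$. We thus obtain a tree decomposition of $G^\star$, whose bags weigh $O\big((tw(H)+1)\,h\mu b\big)$.

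It follows that $\kappa<(mh\log_2n)^{c_0}$ for a suitable constant $c_0$, contrary to the hypothesis. The algorithm tests Cases 1 and 2 directly and runs the grid algorithm for Cases 3 and 4, so it succeeds with high probability. Each table it writes has at most $18^a$ entries. ∎

## References

[Abo Khamis *et al.*, 2016] M. Abo Khamis, H. Q. Ngo, and A. Rudra. FAQ: Questions Asked Frequently. In *Proc. of PODS*, 2016.

[Blair *et al.*, 2001] J. Blair, P. Heggernes, and J. A. Telle. A Practical Algorithm for Making Filled Graphs Minimal. *Theoretical Computer Science*, 250, 2001.

[Bodlaender, 1996] H. Bodlaender. A Linear-Time Algorithm for Finding Tree-Decompositions of Small Treewidth. *SIAM Journal on Computing*, 25, 1996.

[Chandrasekaran *et al.*, 2008] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of Inference in Graphical Models. In *Proc. of UAI*, 2008.

[Chekuri and Chuzhoy, 2016] C. Chekuri and J. Chuzhoy. Polynomial Bounds for the Grid-Minor Theorem. *Journal of the ACM*, 63, 2016.

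[Chen *et al.*, 2007] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) Tight Bounds and Existence Theorems for Single-Commodity Confluent Flows. *Journal of the ACM*, 54, 2007.

[de Campos, 2011] C. P. de Campos. New Complexity Results for MAP in Bayesian Networks. In *Proc. of IJCAI*, 2011.

[Eiben *et al.*, 2020] E. Eiben, R. Ganian, and S. Ordyniak. Using Decomposition-Parameters for QBF: Mind the Prefix! *Journal of Computer and System Sciences*, 110, 2020.

[Faenza *et al.*, 2022] Y. Faenza, G. Muñoz, and S. Pokutta. New Limits of Treewidth-Based Tractability in Optimization. *Mathematical Programming*, 191, 2022.

[Ganian and Gründel, 2026] R. Ganian and M. Gründel. Bilateral Treewidth for QBF: Where Strategies and Resolution Meet. arXiv:2605.06262, 2026.

[Gritzmann and Sturmfels, 1993] P. Gritzmann and B. Sturmfels. Minkowski Addition of Polytopes: Computational Complexity and Applications to Gröbner Bases. *SIAM Journal on Discrete Mathematics*, 6, 1993.

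[Howard and Matheson, 1984] R. Howard and J. Matheson. Influence Diagrams. In *Readings on the Principles and Applications of Decision Analysis*, 1984.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63, 2001.

[Jensen *et al.*, 1994] F. Jensen, F. V. Jensen, and S. Dittmer. From Influence Diagrams to Junction Trees. In *Proc. of UAI*, 1994.

[Lampis and Mitsou, 2017] M. Lampis and V. Mitsou. Treewidth with a Quantifier Alternation Revisited. In *Proc. of IPEC*, 2017.

[Lee *et al.*, 2021] J. Lee, R. Marinescu, and R. Dechter. Submodel Decomposition Bounds for Influence Diagrams. In *Proc. of AAAI*, 2021.

[Mauá *et al.*, 2012] D. D. Mauá, C. P. de Campos, and M. Zaffalon. Solving Limited Memory Influence Diagrams. *Journal of Artificial Intelligence Research*, 44, 2012.

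[Pătraşcu and Williams, 2010] M. Pătraşcu and R. Williams. On the Possibility of Faster SAT Algorithms. In *Proc. of SODA*, 2010.

[Pralet *et al.*, 2006] C. Pralet, T. Schiex, and G. Verfaillie. From Influence Diagrams to Multi-operator Cluster DAGs. In *Proc. of UAI*, 2006. arXiv:1206.6844.

[Samer and Szeider, 2010] M. Samer and S. Szeider. Constraint Satisfaction with Bounded Treewidth Revisited. *Journal of Computer and System Sciences*, 76, 2010.

[Shachter and Bhattacharjya, 2010] R. Shachter and D. Bhattacharjya. Dynamic Programming in Influence Diagrams with Decision Circuits. In *Proc. of UAI*, 2010.

[Tarim *et al.*, 2006] S. A. Tarim, S. Manandhar, and T. Walsh. Stochastic Constraint Programming: A Scenario-Based Approach. *Constraints*, 11, 2006.
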